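# Learning Noisy Conjunctions with a Noiseless DNF Learner

Claude

*Autonomous unpublished manuscript*

We show that any efficient PAC learner for DNF formulae yields an approximation scheme for agnostically learning conjunctions. For every fixed $\gamma>0$, the resulting algorithm runs in polynomial time and has error $(1+\gamma)\mathrm{opt}+\epsilon$, under any distribution and any label noise. Kearns, Schapire and Sellie (1994) proved that a *fully* polynomial scheme of this kind would learn DNF, and to our knowledge no converse has been known. For one-sided noise our converse is exact: learning DNF is equivalent to reliably learning a single conjunction. The proof has a boosting step that resembles the Slice-and-Dice method of Kalai and Kanade (2021), which replaces a learning problem by a sequence of two-sample problems. It also shows that any constant approximation ratio for conjunctions can be improved to $1+\gamma$, and it bases the hardness of DNF on that of sparse parities with noise.

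## 1 Introduction

Consider two learning problems over $X=\{0,1\}^d$, each with an unknown distribution and no restriction on the form of the hypothesis. In the first, posed by Valiant (1984a), the labels are given by a DNF formula and there is no noise. In the second, the labels are arbitrary and the learner must compete with the best single conjunction. An efficient algorithm for any one of the following tasks is known to give an efficient DNF learner:

(a) Learning conjunctions *agnostically*, that is, with error $\mathrm{opt}+\epsilon$ under arbitrary label noise (Kearns et al., 1994).

(b) Learning conjunctions *reliably*, that is, under arbitrary one-sided noise (Bshouty and Burroughs, 2005; Kalai et al., 2012).

(c) *PQ-learning* conjunctions, that is, learning them under arbitrary covariate shift with the option to abstain (Kalai and Kanade, 2021).

These reductions are the usual explanation for why such a simple class resists noise. But are they the whole explanation, or would noisy conjunctions remain hard even if DNF were solved? A PAC learner promises nothing on mislabeled data. The generic remedy is to hope that its whole sample is clean (Kearns and Li, 1993), and this only tolerates noise rates that vanish polynomially with $d$.

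We show that a DNF learner can in fact be made to tolerate a constant rate of adversarial noise. It solves (b) and (c), so both are equivalent to learning DNF (Theorem 3). It solves (a) in time $(d/\epsilon)^{O(1/\epsilon)}$, and more generally it achieves error $(1+\gamma)\mathrm{opt}+\epsilon$ in time $(d/\gamma)^{O(1/\gamma)}\mathrm{poly}(1/\epsilon)$ (Theorem 1). Thus learning DNF lies between a fully polynomial-time approximation scheme (FPTAS) and a polynomial-time approximation scheme (PTAS) for the same problem:
$$
\text{FPTAS}\ \Longrightarrow\ \big(\text{DNF}\iff\text{reliable}\iff\text{PQ}\big)\ \Longrightarrow\ \big(\text{PTAS}\iff\text{some constant ratio}\big).
$$
Every entry other than DNF refers to conjunctions. We do not obtain a running time polynomial in $1/\gamma$, so whether the first arrow can be reversed remains open.

DNF is widely believed not to be learnable in polynomial time, and Theorem 1 should be read as a reduction. It extends to quasi-polynomial time (Theorem 4). The same argument gives a new source of hardness for DNF (Theorem 5).

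### 1.1 Approximate agnostic learning

Let $\mathrm{opt}$ be the error of the best conjunction. A learner has *ratio* $\alpha$ if its error is at most $\alpha\cdot\mathrm{opt}+\epsilon$. Awasthi et al. (2010) achieve ratio $d^{1/3+o(1)}$ in polynomial time. It is not known whether a constant ratio is possible, or even whether one can beat random guessing when $\mathrm{opt}\le0.01$.

Theorem 2 shows that these questions have the same answer. An algorithm that beats random guessing at any fixed positive noise rate can be converted into a PTAS. In quasi-polynomial time, a ratio as poor as $2^{(\log d)^{0.99}}$ can be improved to $1+\gamma$. Neither statement assumes anything about DNF.

### 1.2 Reliable learning and two-sample problems

Kalai and Kanade (2021) proved that PQ-learning and reliable learning are equivalent. Two ideas from their proof have parallels in ours. The first is that learning with one-sided noise amounts to telling apart two *unlabeled* distributions $P$ and $Q$, given that some concept is never true under $P$ and sometimes true under $Q$. The second is to slice the space according to the current classifier and pose a separate two-sample problem on each slice. As long as a slice needs more work, the target concept witnesses that its two distributions can be told apart. A black-box learner can therefore be called repeatedly, although it never finds the target.

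The two-sample form has an advantage that we exploit here. There are no labels to keep track of, so several examples from the same distribution can be merged into a new example. For conjunctions, merging changes the amount of noise.

### 1.3 The reduction

Let $P$ and $Q$ be the distributions of the negative and positive examples in a slice. Suppose that an unknown monotone conjunction $c$ is true with probability $p$ under $P$ and $q>p$ under $Q$. The natural way to remove noise is a majority vote over many examples, but a majority of conjunctions need not have a small DNF. We combine three other operations, none of which requires knowing $c$.

*Bags.* Concatenate somewhat more than $1/q$ examples. If $p=0$, then the source of the bag is almost always given by the DNF "some member satisfies $c$".

*Intersections.* The coordinatewise AND of $t$ examples satisfies $c$ with probability $p^t$ or $q^t$, and it has the original dimension. Bags must now have size about $q^{-t}$. Once this exceeds $d$, the DNF learner uses only $q^{-O(t)}$ examples. If $p\le q^K$ for a large constant $K$, it is unlikely to see a single wrong label.

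*Unions.* Intersections do not change $\log p/\log q$, so they cannot bring about the condition $p\le q^K$. However, "one of these $b$ examples satisfies $c$" is itself a conjunction over $d^b$ features. It fails with probability $(1-p)^b$ or $(1-q)^b$. If $q-p\ge\gamma$, then $b=O(1/\gamma)$ makes the ratio of these two numbers as large a constant as we need.

A hybrid argument turns the DNF learner's hypothesis into a weak test on single examples. Repeated slicing and dicing then turns weak tests into a nearly optimal classifier.

### 1.4 Related work

The closest results are the reductions (a)–(c), which go in the opposite direction. Durgin and Juba (2019) gave direct hardness results for the one-sided problem. Subexponential agnostic learners for conjunctions are given by Diakonikolas et al. (2025) and Chen et al. (2025). Feldman et al. (2012) proved that weak agnostic learning of conjunctions is NP-hard when the hypothesis must be a halfspace.

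DNF is hard to learn under assumptions about random $k$-SAT (Daniely and Shalev-Shwartz, 2016), local pseudorandom generators (Daniely and Vardi, 2021) and subexponential LWE (Vardi, 2026). Feldman et al. (2009) reduced learning DNF under the uniform distribution to sparse parities with noise. Theorem 5 goes from sparse parities to distribution-free DNF.

Several of our tools are borrowed. Bags were connected to DNF by Auer et al. (1998), and Daniely and Shalev-Shwartz group random constraints in a similar way. Vadhan (2017) uses a hybrid argument to relate learning and refutation. Klivans et al. (2026) extract and boost weak two-sample tests to relate two models of distribution shift.

Our slicing procedure is a form of branching-program boosting (Mansour and McAllester, 2002; Kalai et al., 2008). Closely related guarantees appear in Feldman (2010) and Casacuberta et al. (2024), and we include a proof for completeness. The union operation is the expansion of Pitt and Valiant (1988). Amplification by alternating AND and OR is classical (e.g., Valiant, 1984b), as is improving approximation ratios by taking products (Garey and Johnson, 1979). Our contribution is to apply these operations to examples so that the noise falls faster than the learner's sample size grows.

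## 2 Preliminaries and Background

Let $X=\{0,1\}^d$ with $d\ge2$, and let $\log$ denote the base-2 logarithm. For a distribution $P$ on $X$ and $g:X\to\{0,1\}$, write $P(g)=\Pr_{x\sim P}[g(x)=1]$. For a distribution $D$ on $X\times\{0,1\}$, let
$$
\mathrm{false}^+_D(h)=\Pr[h(x)=1\wedge y=0],\qquad \mathrm{false}^-_D(h)=\Pr[h(x)=0\wedge y=1],
$$
and let $\mathrm{err}_D(h)$ be their sum.

The *balanced mixture* of $(P,Q)$ draws a fair bit $y$, and then draws $x$ from $P$ if $y=0$ and from $Q$ if $y=1$. Under this distribution, $Q(h)-P(h)=1-2\,\mathrm{err}(h)$.

Write $\hat x\in\{0,1\}^{2d}$ for $x$ followed by its negation. A conjunction is a function $c(x)=\bigwedge_{i\in S}\hat x_i$ with $S\subseteq[2d]$. This includes both constant functions. Hypotheses are circuits. Every algorithm is stopped at its time bound, and outputs a constant if it has not produced a circuit by then.

### 2.1 Learning models

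**Definition 1 (Approximate Agnostic Learning).** An algorithm learns a class $C$ *with ratio $\alpha$* if, given $\epsilon,\delta>0$ and examples from any $D$, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $\mathrm{err}_D(h)\le\alpha\cdot\mathrm{opt}+\epsilon$. Here $\mathrm{opt}=\min_{c\in C}\mathrm{err}_D(c)$.

PAC learning is the special case in which $\mathrm{opt}=0$ is promised.

**Definition 2 (Positive Reliable Learning; Kalai et al., 2012).** A positive reliable learner for $C$, given $\epsilon,\delta>0$ and examples from any $D$, outputs with probability at least $1-\delta$ a hypothesis $h$ with
$$
\mathrm{false}^+_D(h)\le\epsilon,\qquad \mathrm{false}^-_D(h)\le\epsilon+\min\{\mathrm{false}^-_D(c):c\in C,\ \mathrm{false}^+_D(c)=0\}.
$$
A negative reliable learner is defined by exchanging the two kinds of error.

**Definition 3 (PQ-Learning; Goldwasser et al., 2020).** A PQ-learner for $C$ receives examples from any $P$ labeled by any $f\in C$, and unlabeled examples from any $Q$. With probability at least $1-\delta$, it outputs $h:X\to\{0,1,\bot\}$ with $\Pr_P[h=\bot]\le\epsilon$ and $\Pr_Q[h=1-f]\le\epsilon$.

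Unless a running time is stated, "learnable" means in time polynomial in $d$, $1/\epsilon$ and $1/\delta$, and also in $s$ for $s$-term DNF. We use the following theorem of Kalai and Kanade (2021, Theorems 1 and 2): *a class containing the constants is PQ-learnable if and only if it is both positive and negative reliably learnable.*

### 2.2 Distinguishers

**Definition 4 (Distinguisher).** Let $\Pi$ be a set of pairs of distributions. A *distinguisher of cost $T$* for $\Pi$ is a randomized algorithm that samples from $P$ and $Q$, always halts within $T$ steps, and outputs a circuit $g$. Whenever $(P,Q)\in\Pi$, it must satisfy
$$
\mathbb E\,|Q(g)-P(g)|\ge1/T .
$$

We consider two sets of pairs of distributions on $\{0,1\}^d$:

- $\Pi_d(p,q)$ contains the pairs for which some conjunction $c$ has $P(c)\le p$ and $Q(c)\ge q$.
- $\Gamma_d(\gamma)$ contains the pairs for which some conjunction $c$ has $Q(c)-P(c)\ge\gamma$.

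We will use the standard hybrid argument in the following form.

**Lemma 1.** *Let $\phi$ be a given circuit on $X^k$, and let $P',Q'$ be the images of $P^k,Q^k$ under $\phi$. Given a circuit $h$ and samples from $P$ and $Q$, one can construct in polynomial time a random circuit $g$ on $X$ with*
$$
\mathbb E\,|Q(g)-P(g)|\ge|Q'(h)-P'(h)|/k .
$$

*Proof.* Choose $i\in[k]$ uniformly. Draw $z_1,\dots,z_{i-1}$ from $Q$ and $z_{i+1},\dots,z_k$ from $P$, and set $g(x)=h(\phi(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_k))$. Let $H_i$ be the mean of $h\circ\phi$ under $Q^i\times P^{k-i}$. Given $i$, the expectation of $Q(g)-P(g)$ is $H_i-H_{i-1}$. Averaging over $i$ gives $(Q'(h)-P'(h))/k$, and Jensen's inequality completes the proof. ∎

## 3 Equivalence Results

Theorem 1 converts a DNF learner into an approximation scheme for conjunctions. Theorem 2 does the same starting from a weak agnostic learner, and Theorem 3 gives the exact equivalences.

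All three use Algorithm 1. It works with the empirical distribution $\mu$ of a labeled sample, so it can compute probabilities exactly. It maintains a score $\sigma:X\to[0,1]$, whose level sets we call *slices*. For a slice $Z$, let $\pi_Z$ be the fraction of its sample points that are positive. Let $P_Z$ and $Q_Z$ be the empirical distributions of its negative and positive points. The algorithm dices a slice whenever it can tell $P_Z$ from $Q_Z$. When it stops, no conjunction can do much better than a constant on any slice that matters.

> **Algorithm 1: Repeated slicing and dicing**
>
> **Inputs:** an empirical distribution $\mu$; parameters $\tau\in(0,1/2]$ and $\delta$; a distinguisher $A$ of cost $T$.
>
> 1. Let $\lambda=1/(2T)$, $M=\lceil1/(\tau\lambda)\rceil$, $U=\lceil2(M+1)/(\tau^3\lambda^2)\rceil$ and $R=\lceil\lambda^{-1}\ln((U+1)(M+1)/\delta)\rceil$.
> 2. Set $\sigma(x)=0$ for all $x$.
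> 3. *(Slice.)* Call a slice $Z$ *active* if $\mu(Z)\ge\tau/(M+1)$ and $\tau\le\pi_Z\le1-\tau$.
> 4. For each active $Z$, run $A$ independently $R$ times on $(P_Z,Q_Z)$.
> 5. If no run returns a $g$ with $|Q_Z(g)-P_Z(g)|\ge\lambda$, **return** $\sigma$.
> 6. *(Dice.)* Otherwise choose one such $Z$ and $g$. On each of $Z\cap\{g=0\}$ and $Z\cap\{g=1\}$, reset $\sigma$ to the multiple of $1/M$ nearest to the mean label of that part. Go to Line 3.

**Lemma 2.** *Let $A$ be a distinguisher of cost $T$ for $\Pi$. Algorithm 1 runs in time polynomial in the sample size, $d$, $T$, $1/\tau$ and $\log(1/\delta)$. Its output has a description of $\mathrm{poly}(T,1/\tau)$ bits, regardless of the sample size. With probability at least $1-\delta$, no active slice $Z$ of the output has $(P_Z,Q_Z)\in\Pi$.*

The next three lemmas supply the distinguishers.

**Lemma 3 (Bags).** *Suppose that $k$-term DNF on $dk$ variables can be PAC learned with $\epsilon=\delta=1/16$ in time $T$, and that $Te^{-qk}\le1/16$. Then $\Pi_d(0,q)$ has a distinguisher of cost $\mathrm{poly}(T,d,k)$. In particular, if DNF is PAC learnable, then*
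$$
\Pi_d(0,q)\text{ has a distinguisher of cost }\mathrm{poly}(d/q)\text{ for all }d\text{ and all }q\in(0,1]. \tag{$*$}
$$

**Lemma 4 (Intersections).**

*(i) If $\Pi_{2d}(0,q^t)$ has a distinguisher of cost $T$ and $p^t\le1/(4T^2)$, then $\Pi_d(p,q)$ has one of cost $\mathrm{poly}(T,d,t)$.*

*(ii) If $(*)$ holds, then there is a constant $K\ge2$ such that $\Pi_d(q^K,q)$ has a distinguisher of cost $\mathrm{poly}(d/q)$ for all $d$ and all $q\in(0,1/2]$.*

**Lemma 5 (Unions).** *Let $\gamma\in(0,1]$ and $\beta\in(0,1/2]$. Let $b$ be an integer with $\kappa:=(1+\gamma/2)^b\ge1/\beta$, and let $N=(2d)^b$. If $\Pi_N(e^{-\beta\kappa/2},1-\beta)$ has a distinguisher of cost $T$, then $\Gamma_d(\gamma)$ has one of cost $\mathrm{poly}(T,(d/\gamma)^b)$.*

We first derive the main theorem from these lemmas.

**Theorem 1.** *If DNF is PAC learnable, then for every $\gamma\in(0,1]$, conjunctions can be learned with ratio $1+\gamma$ in time $(d/\gamma)^{O(1/\gamma)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

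*Proof.* By Lemmas 3 and 4(ii), $\Pi_N(2^{-K},1/2)$ has a distinguisher of cost $\mathrm{poly}(N)$ for every $N$. Apply Lemma 5 with gap $\gamma/2$ and $\beta=1/2$. Choose $b=O(1/\gamma)$ so that $\kappa=(1+\gamma/4)^b\ge4K$. Then $e^{-\beta\kappa/2}\le2^{-K}$, so $\Gamma_d(\gamma/2)$ has a distinguisher of cost $T=(d/\gamma)^{O(1/\gamma)}$.

It remains to show that any distinguisher of cost $T$ for $\Gamma_d(\gamma/2)$ gives ratio $1+\gamma$ in time $\mathrm{poly}(d,T,1/\epsilon,\log(1/\delta))$. Run Algorithm 1 with $\tau=\epsilon/5$ and confidence parameter $\delta/2$, on a sample whose size is fixed below. Let $h$ predict the majority label of each slice, and $0$ on slices with no sample points.

Let $m_Z=\mu(Z)\min\{\pi_Z,1-\pi_Z\}$ be the mass of the minority label in $Z$. There are at most $M+1$ slices, so those of mass below $\tau/(M+1)$ have total mass at most $\tau$. Every other inactive slice has $m_Z\le\tau\mu(Z)$. Hence
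$$
\mathrm{err}_\mu(h)\le2\tau+\sum_{Z\text{ active}}m_Z. \tag{1}
$$
On an active slice, any function $f$ misclassifies mass $\mu(Z)\big[(1-\pi_Z)P_Z(f)+\pi_Z(1-Q_Z(f))\big]$. Therefore
$$
\mathrm{err}_\mu(f)\ge\sum_{Z\text{ active}}m_Z\,\big(P_Z(f)+1-Q_Z(f)\big). \tag{2}
$$
By Lemma 2, with probability at least $1-\delta/2$, every conjunction $c$ has $Q_Z(c)-P_Z(c)<\gamma/2$ on every active slice. Since $1/(1-\gamma/2)\le1+\gamma$, (1) and (2) then give
$$
\mathrm{err}_\mu(h)\le(1+\gamma)\,\mathrm{err}_\mu(c)+2\tau\qquad\text{for every conjunction }c. \tag{3}
$$

Finally we pass from $\mu$ to $D$. A hypothesis that is constant on slices is described by $\sigma$ and $M+1$ further bits, hence by $B=\mathrm{poly}(T,1/\tau)$ bits in all. Take a sample of size $O((B+\log(1/\delta))/\tau^2)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, the error, false positive and false negative rates under $\mu$ and $D$ differ by at most $\tau$. This holds simultaneously for all such hypotheses and for one fixed optimal concept. Thus
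$$
\mathrm{err}_D(h)\le(1+\gamma)(\mathrm{opt}+\tau)+3\tau\le(1+\gamma)\mathrm{opt}+\epsilon. \qquad ∎
$$

**Theorem 2.** *Suppose there are a constant $\beta>0$ and a $\mathrm{poly}(d)$-time algorithm with the following property: whenever some conjunction has error at most $\beta$, it outputs with probability at least $1/2$ a hypothesis of error at most $1/2-1/\mathrm{poly}(d)$. Then the conclusion of Theorem 1 holds. In particular, it holds if conjunctions are learnable with some constant ratio.*

*Proof.* We may assume $\beta\le1/2$. If $(P,Q)\in\Pi_N(\beta,1-\beta)$, then some conjunction has error at most $\beta$ on the balanced mixture. Running the given algorithm on that mixture is therefore a distinguisher of cost $\mathrm{poly}(N)$.

Apply Lemma 5 with gap $\gamma/2$, choosing $b=O(1/\gamma)$ so that $\kappa\ge2/\beta^2$. Then $e^{-\beta\kappa/2}\le e^{-1/\beta}\le\beta$, so $\Gamma_d(\gamma/2)$ has a distinguisher of cost $(d/\gamma)^{O(1/\gamma)}$. The proof of Theorem 1 now applies.

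A learner with constant ratio $\alpha$ satisfies the hypothesis with $\beta=1/(8\alpha)$, by taking $\epsilon=1/8$. ∎

We now prove the four lemmas.

*Proof of Lemma 2.* Consider the potential $\Phi=\mathbb E_\mu(\sigma(x)-y)^2\in[0,1]$. Suppose Line 6 dices $Z$ using $g$. Both parts contain sample points, because $Q_Z(g)\ne P_Z(g)$. Conditioned on $x\in Z$,
$$
|\mathrm{Cov}(g,y)|=\pi_Z(1-\pi_Z)\,|Q_Z(g)-P_Z(g)|\ge\tau\lambda/2 .
$$
Also $\mathrm{Cov}(g,y)=\mathrm{Cov}(g,\mathbb E[y\mid g])$ and $\mathrm{Var}(g)\le1/4$. By Cauchy–Schwarz, $\mathrm{Var}(\mathbb E[y\mid g])\ge\tau^2\lambda^2$.

Before the update, $\sigma$ is constant on $Z$, so its conditional squared loss is at least $\mathrm{Var}(y)$. Afterwards, allowing for rounding, this loss is at most
$$
\mathrm{Var}(y)-\mathrm{Var}(\mathbb E[y\mid g])+\frac1{4M^2}\le\mathrm{Var}(y)-\frac34\tau^2\lambda^2 .
$$
Scores outside $Z$ do not change. So $\Phi$ falls by at least $\frac34\tau^3\lambda^2/(M+1)$, and there are at most $U$ updates. Each update is described by $g$ and three multiples of $1/M$, and $\sigma$ is evaluated by applying the updates in order. This proves the time and size bounds.

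If $(P_Z,Q_Z)\in\Pi$, then $|Q_Z(g)-P_Z(g)|$ lies in $[0,1]$ and has mean at least $2\lambda$. It is therefore at least $\lambda$ with probability at least $\lambda$. Given the history, all $R$ runs on this slice fail with probability at most $e^{-\lambda R}$. A union bound over at most $U+1$ rounds and $M+1$ slices proves the last claim. ∎

*Proof of Lemma 3.* Run the DNF learner on the balanced mixture of $(P^k,Q^k)$, and let $h$ be its output. Suppose that $P(c)=0$ and $Q(c)\ge q$. The function
$$
F(z_1,\dots,z_k)=c(z_1)\vee\dots\vee c(z_k)
$$
is a $k$-term DNF on $dk$ variables. It is always $0$ under $P^k$, and it is $0$ with probability at most $e^{-qk}$ under $Q^k$. Hence $\Pr[F(z)\ne y]\le1/(16T)$.

Couple this run with one that has the same coins and the same bags, but is labeled by $F$. At most $T$ examples are drawn, so the two runs differ with probability at most $1/16$. Thus, with probability at least $7/8$, $h$ disagrees with $F$ on mass at most $1/16$. In that case its error on the mixture is at most $1/8$, and $Q^k(h)-P^k(h)\ge3/4$. It follows that $\mathbb E|Q^k(h)-P^k(h)|\ge1/2$. Lemma 1, with $\phi$ the identity, gives $g$ with $\mathbb E|Q(g)-P(g)|\ge1/(2k)$.

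If $T=\mathrm{poly}(dk)$, then $Te^{-qk}\le1/16$ holds for some $k=O(q^{-1}\log(d/q))$. This proves $(*)$. ∎

*Proof of Lemma 4.* For (i), let $\phi(x_1,\dots,x_t)$ be the coordinatewise AND of $\hat x_1,\dots,\hat x_t$. Let $P',Q'$ be the images of $P^t,Q^t$. Run the given distinguisher on $(P',Q')$, and let $h$ be its output.

Let $c(x)=\bigwedge_{i\in S}\hat x_i$ witness that $(P,Q)\in\Pi_d(p,q)$, and put $c'(z)=\bigwedge_{i\in S}z_i$. Then $c'(\phi(x_1,\dots,x_t))=\bigwedge_jc(x_j)$. Hence $P'(c')\le p^t$ and $Q'(c')\ge q^t$.

Let $P''$ be $P'$ conditioned on $c'=0$. Then $(P'',Q')\in\Pi_{2d}(0,q^t)$, and $P''$ is within total variation distance $p^t$ of $P'$. The runs on $(P',Q')$ and $(P'',Q')$ can therefore be coupled to agree except with probability $Tp^t$. Moreover, $|P'(h)-P''(h)|\le p^t$ for every $h$. Consequently
$$
\mathbb E\,|Q'(h)-P'(h)|\ge\frac1T-(T+1)p^t\ge\frac1{2T},
$$
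and Lemma 1 finishes the proof of (i).

For (ii), let the cost in $(*)$ be at most $(d/q)^a$, where $a\ge1$ is an integer. Set $K=4a+1$, $t=\lceil\log(2d)/\log(1/q)\rceil$ and $q'=q^t$. Then
$$
\frac q{2d}\le q'\le\frac1{2d}\le\frac14 .
$$
Since $(2d/q')^a\le(q')^{-2a}$, the set $\Pi_{2d}(0,q')$ has a distinguisher of cost $T=(q')^{-2a}=\mathrm{poly}(d/q)$. For $p=q^K$ we have $p^t=q'/T^2\le1/(4T^2)$, so (i) applies. ∎

*Proof of Lemma 5.* The distinguisher chooses $\theta$ uniformly among the positive multiples of $\gamma/2$ that are at most $1$. It sets $r=\max\{1,\lfloor\beta/\theta^b\rfloor\}$, so $r\le(2/\gamma)^b$. It maps an $r\times b$ array of examples $x_{\ell,j}$ to the vector $z\in\{0,1\}^N$ given by
$$
z_{i_1,\dots,i_b}=\bigwedge_{\ell=1}^r\ \bigvee_{j=1}^b(\hat x_{\ell,j})_{i_j},\qquad(i_1,\dots,i_b)\in[2d]^b .
$$
Let $P',Q'$ be the images of $P^{rb},Q^{rb}$. The distinguisher runs the given algorithm on $(P',Q')$ and then applies Lemma 1.

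Let $c(x)=\bigwedge_{i\in S}\hat x_i$ witness that $(P,Q)\in\Gamma_d(\gamma)$. Let $c'$ be the conjunction of the coordinates of $z$ indexed by $S^b$. By distributivity,
$$
c'(z)=\bigwedge_{\ell=1}^r\ \bigvee_{j=1}^bc(x_{\ell,j}).
$$
Write $u=1-P(c)$ and $v=1-Q(c)$, so that $u\ge v+\gamma$. With probability at least $\gamma/2$, the chosen $\theta$ satisfies $v\le\theta\le v+\gamma/2$. Assume that it does. Then $u\ge\theta+\gamma/2\ge(1+\gamma/2)\theta$, and so $u^b\ge\kappa\theta^b$. In particular $\theta^b\le1/\kappa\le\beta$, which implies $\beta/2\le r\theta^b\le\beta$. It follows that
$$
Q'(c')=(1-v^b)^r\ge1-r\theta^b\ge1-\beta,\qquad P'(c')=(1-u^b)^r\le e^{-r\kappa\theta^b}\le e^{-\beta\kappa/2}.
$$
The given distinguisher therefore applies to $(P',Q')$. Overall, $\mathbb E|Q(g)-P(g)|\ge(\gamma/2)^{b+1}/(bT)$. The running time is polynomial in $T$, $N$ and $(2/\gamma)^b$. ∎

We turn to the exact equivalences. Statement (d) allows two-sided noise, with a ratio that does not depend on the number of variables.

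**Theorem 3.** *The following are equivalent.*

*(a) DNF is PAC learnable.*

*(b) Conjunctions are positive reliably learnable.*

*(c) Conjunctions are PQ-learnable.*

*(d) For some constant $K$, $s$-term DNF is learnable with ratio $(2s)^K$.*

*Proof.* Lemma 3 shows that (a) implies $(*)$. Taking $\mathrm{opt}=0$ shows that (d) implies (a).

*$(*)$ implies (d).* Take $K$ from Lemma 4(ii) and let $q=1/(2s)$. Run Algorithm 1 with the distinguisher for $\Pi_d(q^K,q)$ and $\tau=\epsilon q^K/4$. Let $h$ predict the majority label of each slice, and let $f$ be an optimal $s$-term DNF.

Consider an active slice $Z$ of a successful run. If $Q_Z(f)\ge1/2$, then some term $c$ of $f$ has $Q_Z(c)\ge q$. Lemma 2 then forces $P_Z(f)\ge P_Z(c)>q^K$. Otherwise $1-Q_Z(f)>1/2\ge q^K$. In both cases $P_Z(f)+1-Q_Z(f)\ge q^K$. By (1) and (2),
$$
\mathrm{err}_\mu(h)\le q^{-K}\mathrm{err}_\mu(f)+2\tau .
$$
With the sample size chosen as in Theorem 1, $\mathrm{err}_D(h)\le q^{-K}(\mathrm{opt}+\tau)+3\tau\le(2s)^K\mathrm{opt}+\epsilon$.

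*$(*)$ implies (b).* Let $\tau=\epsilon/5$, and run Algorithm 1 with the distinguisher for $\Pi_d(0,\tau)$. Let $h$ be $1$ exactly on the slices that contain sample points and have $\pi_Z>1-\tau$. Then $\mathrm{false}^+_\mu(h)\le\tau$.

Let $c$ attain the minimum in Definition 2. No negative sample point satisfies $c$, so Lemma 2 gives $Q_Z(c)<\tau$ on every active slice. A positive point with $c=1$ and $h=0$ lies in a slice of mass below $\tau/(M+1)$, in a slice with $\pi_Z<\tau$, or in an active slice. Each of these three cases accounts for mass at most $\tau$. Hence $\mathrm{false}^-_\mu(h)\le\mathrm{false}^-_\mu(c)+3\tau$. Passing to $D$ as before gives $\mathrm{false}^+_D(h)\le2\tau$ and $\mathrm{false}^-_D(h)\le\mathrm{false}^-_D(c)+5\tau$.

*(b) implies $(*)$.* Let $(P,Q)\in\Pi_d(0,q)$. Run the reliable learner on the balanced mixture with $\epsilon=q/8$ and $\delta=1/2$. When it succeeds, $P(h)\le q/4$ and $Q(h)\ge3q/4$. So $\mathbb E|Q(h)-P(h)|\ge q/4$.

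*(b) is equivalent to (c).* As Kalai and Kanade observe, conjunctions are negative reliably learnable. Indeed, let $h$ be the conjunction of all literals that hold on every positive sample point. Then $h\le c$ for every conjunction $c$ with no false negatives, and a union bound over conjunctions shows that $h$ has few false negatives. The claim now follows from the theorem quoted in Section 2.1. ∎

## 4 Further Results

### 4.1 Quasi-Polynomial Time

The reduction does not require the starting algorithm to run in polynomial time, or the starting ratio to be constant.

**Theorem 4.** *Suppose that one of the following holds for $\epsilon=\delta=1/16$.*

*(i) $s$-term DNF can be PAC learned in time $2^{\mathrm{polylog}(ds)}$.*

*(ii) For some constant $\zeta\in(0,1)$, conjunctions can be learned with ratio $2^{(\log d)^{1-\zeta}}$ in time $2^{\mathrm{polylog}(d)}$.*

*Then for every $\gamma\in(0,1]$, conjunctions can be learned with ratio $1+\gamma$ in time $2^{\mathrm{poly}(\log d,1/\gamma)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$.*

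*Proof.* In case (i), apply Lemma 3 with $q=1/2$ and a sufficiently large $k=\mathrm{polylog}(N)$. This gives a distinguisher for $\Pi_{2N}(0,1/2)$ of cost $T=2^{\mathrm{polylog}(N)}$. Lemma 4(i) with $t=1$ then gives one for $\Pi_N(1/(4T^2),1/2)$. So Lemma 5 applies with $\beta=1/2$ once $\kappa\ge4\ln(4T^2)=\mathrm{polylog}(N)$. In this case set $\zeta=1/2$.

In case (ii), let $\beta=2^{-(\log N)^{1-\zeta}}/8$. As in Theorem 2, $\Pi_N(\beta,1-\beta)$ has a distinguisher of cost $2^{\mathrm{polylog}(N)}$, and Lemma 5 applies once $\kappa\ge2/\beta^2$.

In both cases it suffices that $\log\kappa\ge a(\log N)^{1-\zeta}$ for a suitable constant $a$. For gap $\gamma/2$ we have
$$
\log\kappa=b\log(1+\gamma/4)\ge b\gamma/4,\qquad(\log N)^{1-\zeta}\le b^{1-\zeta}\log(2d).
$$
So we may take $b=\lceil(4a\log(2d)/\gamma)^{1/\zeta}\rceil$. The resulting distinguisher for $\Gamma_d(\gamma/2)$ has cost $2^{\mathrm{poly}(\log d,1/\gamma)}$, and the proof of Theorem 1 applies. ∎

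### 4.2 Hardness of Learning DNF

In the *$k$-sparse parity problem with noise $\eta$*, there is a hidden set $S\subseteq[d]$ of size $k$. An example is a uniform $x\in\{0,1\}^d$ with the label $\bigoplus_{i\in S}x_i$, flipped independently with probability $\eta$. The goal is to recover $S$. Note that it is the secret that is sparse, and the examples are dense.

**Theorem 5.** *If DNF is PAC learnable, then there is a constant $K$ such that, for all $1\le r\le k$ and $\eta\le2^{-Kr}$, the $k$-sparse parity problem with noise $\eta$ can be solved with probability at least $2/3$ in time $\mathrm{poly}(d^{\lceil k/r\rceil},2^r)$.*

The idea is that one pattern of values on $r$ blocks of $S$ is a conjunction that holds far more often on positive examples than on negative ones. The proof is in Appendix A.

Taking $r$ to be a large constant, a DNF learner would give, for every $\rho>0$, a constant noise rate at which the problem takes time $d^{\rho k+O(1)}$. For comparison, the algorithm of Grigorescu et al. (2011) takes time roughly $d^{k/2}$ at small constant noise. So DNF is not PAC learnable under the following assumption:

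> There is a $\rho>0$ such that, for every constant $\eta\in(0,1/2)$, there are arbitrarily large $k$ for which the $k$-sparse parity problem with noise $\eta$ cannot be solved in time $O(d^{\rho k})$.

Kalai and Kanade place PQ-learning strictly between PAC and agnostic learning using two assumptions, one about DNF and one about noisy parities. The assumption above implies both.

## A Proof from Section 4.2

For $g:\{0,1\}^d\to\{0,1\}$, write $\hat g(S)=\mathbb E_x\big[g(x)(-1)^{\sum_{i\in S}x_i}\big]$, where $x$ is uniform. We use the theorem of Goldreich and Levin (1989): given query access to $g$, one can output in time $\mathrm{poly}(d,1/\theta,\log(1/\delta))$ a list that, with probability at least $1-\delta$, contains every $S$ with $|\hat g(S)|\ge\theta$.

*Proof of Theorem 5.* Take $K\ge2$ from Lemmas 3 and 4(ii). Let $P$ and $Q$ be the distributions of $x$ given $y=0$ and $y=1$. The label is unbiased, so both can be sampled by rejection with constant expected overhead.

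Let $b=\lceil k/r\rceil$. Map $x$ to the vector of all its parities on at most $b$ variables, which has length $N\le(d+1)^b$. Partition $S$ into $r$ nonempty blocks of size at most $b$. Let $c$ be the condition that the first block has parity $1$ and all other blocks have parity $0$. This is a conjunction of the new features. It holds with probability $2^{-r}$ under the uniform distribution, and it implies that the noiseless label is $1$. Hence
$$
Q(c)=2(1-\eta)2^{-r}\ge2^{-r},\qquad P(c)=2\eta\,2^{-r}\le2^{-Kr}.
$$
Apply Lemma 4(ii) with $q=2^{-r}$, and compose its output with the feature map. For some $T=\mathrm{poly}(N,2^r)$, we obtain in time $\mathrm{poly}(T)$ a circuit $g$ on $\{0,1\}^d$ with $\mathbb E|Q(g)-P(g)|\ge1/T$.

Now
$$
Q(g)-P(g)=2\,\mathbb E[g(x)(2y-1)]=-2(1-2\eta)\,\hat g(S).
$$
So with probability at least $1/(2T)$ we have $|\hat g(S)|\ge1/(4T)$. Generate $O(T)$ independent circuits and run the Goldreich–Levin algorithm on each. With probability at least $9/10$, the combined list, of size $\mathrm{poly}(d,T)$, contains $S$.

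The parity on $S$ agrees with a fresh label with probability $1-\eta\ge3/4$, while every other parity agrees with probability $1/2$. By Hoeffding's inequality and a union bound, $O(\log(dT))$ fresh examples identify $S$ within the list with probability at least $9/10$. Finally, we stop the rejection sampling at ten times its expected total running time, which adds at most $1/10$ to the failure probability. The algorithm therefore succeeds with probability at least $7/10$. ∎
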